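# Optimal Debiasing of Conditional Stochastic Optimization with Kinks and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for conditional stochastic optimization (CSO) assume a smooth outer function, which rules out the hinge loss, conditional value-at-risk and loss probabilities. We determine, up to logarithms, the complexity of nonconvex CSO when the outer function has kinks or jumps and the regularity comes from the distribution of the conditional mean. For singularities of order $\alpha$ and distributional smoothness $s\ge\max\{1,\alpha\}$, it is $\tilde\Theta(\varepsilon^{-3-(3-2\alpha)_+/s})$. For the hinge this gives $\tilde\Theta(\varepsilon^{-4})$ under a bounded density and $\tilde\Theta(\varepsilon^{-3.5})$ under a Lipschitz density. The algorithm combines extrapolation, sequential screening of outer samples and variance reduction. The lower bound holds for a scalar inner function and for all randomized algorithms, including those that reuse samples. The same hinge problems cost only $\tilde O(\varepsilon^{-3})$ when the inner expectation is available exactly, so no debiasing scheme can remove the price of nesting.

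## 1 Introduction

The conditional stochastic optimization problem of Hu et al. [2020] is

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\xi\big[f_\xi(G_\xi(x))\big],\qquad G_\xi(x)=\mathbb E_{\eta|\xi}[g_\eta(x;\xi)]\in\mathbb R^p. \tag{CSO}$$

We call the outer sample $\xi$ a *context*. Replacing $G_\xi$ by a sample average biases the gradient, and much of the literature is about removing this bias cheaply.

For smooth $f_\xi$ this effort has succeeded. The cost of reaching an $\varepsilon$-stationary point fell from $O(\varepsilon^{-5})$ [Hu et al., 2020] to $\tilde O(\varepsilon^{-4})$ with multilevel Monte Carlo (MLMC) [Hu et al., 2021]. He and Kasiviswanathan [2023] obtained $O(\varepsilon^{-3.5})$ by stochastic extrapolation, assuming four derivatives of $\nabla f_\xi$. With enough smoothness, variance-reduced MLMC reaches the $\varepsilon^{-3}$ order of non-nested problems [Hu et al., 2024].

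Many outer functions in use are not differentiable. Classification with noisy features and conditional value-at-risk involve the hinge $u_+$, and loss probabilities involve the step $\mathbf 1\{u>0\}$. For Lipschitz $f_\xi$, biased SGD (BSGD) has the guarantee $O(\varepsilon^{-8})$ [Hu et al., 2020]. He and Kasiviswanathan [2023, Remark 1] found experimentally that extrapolation still helps without smoothness, and left the theory open.

When $G_\xi(x)$ has a density, $F$ can be smooth although $f_\xi$ is not. We ask how far this can replace smoothness of $f_\xi$, and whether nesting is then still free.

**Our Contributions.** Table 1 summarizes the main consequences.

**(a)** We give an algorithm with complexity $\tilde O(\varepsilon^{-3-(3-2\alpha)_+/s})$. Here $\alpha$ is $0$ for a jump, $1$ for a kink, and $2$ for a kink in the derivative. The parameter $s$ measures how smoothly $\nabla F$ responds to a shift of the inner function. The inner values need only a bounded variance.

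**(b)** We prove a matching lower bound. It is proved for actual CSO instances and places no restriction on how gradient estimates are formed. For $\alpha=1$ the hard instances use the hinge itself.

**(c)** We separate nested from non-nested optimization. For the hinge, exact inner expectations allow $\tilde O(\varepsilon^{-3})$, while sampling them requires $\tilde\Omega(\varepsilon^{-3-1/s})$.

| Outer function | Density of $G_\xi(x)$ | Earlier bound | This paper |
|---|---|---|---|
| Hinge | bounded | $O(\varepsilon^{-8})$† | $\tilde\Theta(\varepsilon^{-4})$ |
| Hinge | $C^\gamma$ | $O(\varepsilon^{-8})$† | $\tilde\Theta(\varepsilon^{-3-1/(1+\gamma)})$ |
| Step, plus a smooth term | $C^\gamma$, $\gamma\ge1$ | none known to us | $\tilde\Theta(\varepsilon^{-3-3/\gamma})$ |
| Any convex Lipschitz function | bounded | $O(\varepsilon^{-8})$† | $\tilde O(\varepsilon^{-4})$, tight for $p=1$ |
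| Huber | bounded | $\tilde O(\varepsilon^{-4})$, MLMC | $\tilde O(\varepsilon^{-3})$ |

*Table 1: Oracle calls for nonconvex CSO. Section 5 gives the precise conditions. †The BSGD bound needs no density and measures stationarity through the Moreau envelope. For the hinge, one could also approach the exponent 4 by adapting the estimator of Giles and Haji-Ali [2019] to SGD.*

Appendix A discusses further related work and the origins of the tools we use.

**Notation.** Norms are Euclidean or operator norms, and $B(u,r)$ is a closed ball. For $s>0$, the $C^s$ norm bounds the derivatives up to order $m=\lceil s\rceil-1$ and the $(s-m)$-Hölder constant of the $m$th derivative. The $C^0$ norm is the supremum norm, with no continuity required. The symbols $\lesssim$ and $O$ hide constants depending on $L,p,\alpha,s$, but never on $d$. A tilde also hides powers of $\log(1/\varepsilon)$. Throughout, $L\ge1$ and $\varepsilon$ is sufficiently small.

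**Definition 1 (Oracle complexity).** An algorithm may draw contexts, and it is given their outer functions in full. It may draw $\eta|\xi$ for any context drawn so far. One *call* returns $g_\eta(x;\xi)$ and $\nabla g_\eta(x;\xi)$ at a chosen $x$, for any pair $(\xi,\eta)$ drawn so far. The inner functions and the samples $\eta$ are accessible only through calls. The algorithm *finds an $\varepsilon$-stationary point* if its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$. Its complexity is the expected number of calls.

For methods that evaluate each sample at most twice, including ours, this is the usual sample complexity up to a factor of two.

## 2 Extrapolation and Screening as Tools for Bias Correction

We split the outer function into scales and estimate each scale from the few contexts that matter for it. The proofs are in Appendix B.

**Assumption 1 (Inner function).** Every $g_\eta(\cdot;\xi)$ is $L$-Lipschitz with an $L$-Lipschitz Jacobian, and $\mathbb E_{\eta|\xi}\|g_\eta(x;\xi)-G_\xi(x)\|^2\le L^2$.

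**Assumption 2 (Singularities of order $\alpha\in[0,2]$).** We have $|f_\xi(u)-f_\xi(v)|\le L(1+\|u-v\|)$. Each $f_\xi$ comes with a known weight $w_\xi(B)\in[0,1]$ on balls, monotone under inclusion. For all $r\le1$:

1. On every ball $B$ of radius $r$, $f_\xi$ is uniformly within $Lr^\alpha w_\xi(B)$ of a polynomial of degree at most two.
2. For every $x$, $\ \mathbb E_\xi\, w_\xi(B(G_\xi(x),r))\le Lr$.

For the hinge and the step, take $w(B)=\mathbf 1\{0\in B\}$. The second condition then reads $\mathbb P(|G_\xi(x)|\le r)\le Lr$.

**Assumption 3 (Smoothness of order $s\ge1$ under shifts).** $\nabla F$ is $L$-Lipschitz. For $\|a\|\le1$, the function $F_a(x)=\mathbb E f_\xi(G_\xi(x)+a)$ is differentiable. For every $x$, the map $a\mapsto\nabla F_a(x)$ has $C^s$ norm at most $L$ on the unit ball.

Either a smooth outer function or a smooth density can supply Assumption 3.

**Extrapolating the bandwidth.** Fix a smooth probability density supported in the unit ball of $\mathbb R^p$, and let $K_b$ be its rescaling to radius $b$. With $n=\max\{3,\lceil s\rceil\}$, define

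$$K=\sum_{i=1}^n(-1)^{i+1}\binom ni K_{i/n},\qquad f^r_\xi(u)=\int f_\xi(u+ra)K(a)\,da .$$

This extrapolates in an artificial bandwidth instead of the batch size, so the unknown moments of the inner noise play no role. Put $r_l=2^{-l-3}$ and

$$q_{\xi,0}=\nabla f^{r_0}_\xi,\qquad q_{\xi,l}=\nabla f_\xi^{r_l}-\nabla f_\xi^{r_{l-1}}\ \ (l\ge1),\qquad V_l(x)=\mathbb E_\xi\big[\nabla G_\xi(x)^\top q_{\xi,l}(G_\xi(x))\big].$$

**Lemma 1 (Scale decomposition).** For $m=0,1,2$ we have $\|\nabla^mq_{\xi,0}\|\lesssim1$. For $l\ge1$, any center $c$ and any $u\in B(c,3r_l)$,

$$\|\nabla^mq_{\xi,l}(u)\|\lesssim r_l^{\alpha-1-m}\,w_\xi(B(c,5r_l)). \tag{1}$$

Moreover, $\|\sum_{l\le\bar l}V_l(x)-\nabla F(x)\|\lesssim r_{\bar l}^{\,s}$ for every $\bar l\ge0$.

**Debiasing one scale.** Fix $\xi$, a scale $r\le1$ and a map $\psi:\mathbb R^p\to\mathbb R^p$. Let $\Delta_0(x)$ be $\psi$ applied to an average of $\lceil r^{-2}\rceil$ samples of $g_\eta(x;\xi)$. For $j\ge1$, let $X_j(x)$ and $X_j'(x)$ be independent averages of $2^{j-1}\lceil r^{-2}\rceil$ samples each, and set

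$$\Delta_j=\psi\Big(\frac{X_j+X_j'}2\Big)-\frac{\psi(X_j)+\psi(X_j')}2 .$$

This is the correction that the second-order operator of He and Kasiviswanathan [2023] adds to the plug-in estimate. Take $J=\lceil10\log_2(1/\varepsilon)\rceil$, independent $\iota_j\sim\mathrm{Bernoulli}(2^{-j})$, and one more independent sample $\tilde\eta$. Define

$$\mathcal D_r\psi(x)=\nabla g_{\tilde\eta}(x;\xi)^\top\sum_{j=0}^J2^j\iota_j\,\Delta_j(x).$$

Only the terms with $\iota_j=1$ are computed. Evaluations at two points share all randomness.

**Lemma 2 (Smooth debiasing).** Suppose $\|\nabla^m\psi\|\le r^{-m}$ for $m=0,1,2$. Then $\mathcal D_r\psi(x)$ costs $\tilde O(r^{-2})$ expected calls, and its mean is within $O(\varepsilon^5)$ of $\nabla G_\xi(x)^\top\psi(G_\xi(x))$. Furthermore,

$$\mathbb E\|\mathcal D_r\psi(x)\|^2=\tilde O(1),\qquad \mathbb E\|\mathcal D_r\psi(x)-\mathcal D_r\psi(x')\|^2=\tilde O(\|x-x'\|^2/r^2).$$

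**Screening the contexts.** Most contexts contribute little to $V_l$, and coarse estimates suffice to discard them. Fix a smooth $\chi$ that equals one on $B(0,2)$ and vanishes outside $B(0,3)$.

> **Algorithm 1: Screened estimator at level $l$, for points $x,x'$**
>
> 1. Draw $\xi$. If $l=0$, return $Z_0=\mathcal D_{r_0}q_{\xi,0}$ at $x$ and $x'$. Otherwise draw $R\sim\mathrm{Unif}(0,1)$.
> 2. For $j=0,\dots,l$:
>    - From $O(r_j^{-2}\log(1/\varepsilon))$ fresh samples, form a coordinatewise median-of-means estimate $\hat g_j$ with $\mathbb P(\|\hat g_j-G_\xi(x)\|>r_j\mid\xi)\le\varepsilon^5$.
>    - Put $B_j=B(\hat g_j,5r_j)$. If $R\ge w_\xi(B_j)$, or if $j\ge1$ and $B_j\not\subset B_{j-1}$, return $Z_l=0$ at both points.
> 3. Put $\psi(u)=\chi\big((u-\hat g_l)/r_l\big)\,q_{\xi,l}(u)/w_\xi(B_l)$. Using fresh samples, return $Z_l=\mathcal D_{r_l}\psi$ at $x$ and $x'$.

**Proposition 1 (Screening guarantee).** Let $r_l\ge\varepsilon$ and $\|x-x'\|\le r_l/L$. Algorithm 1 costs $\tilde O(1/r_l)$ expected calls. There is a bound $\sigma_l^2=\tilde O(r_l^{2\alpha-1})$ such that, for $y\in\{x,x'\}$,

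$$\|\mathbb EZ_l(y)-V_l(y)\|\lesssim\varepsilon^3,\qquad\mathbb E\|Z_l(y)\|^2\le\sigma_l^2,\qquad\mathbb E\|Z_l(x)-Z_l(x')\|^2\le\sigma_l^2\frac{\|x-x'\|^2}{r_l^2}.$$

## 3 Applying Screened Extrapolation in the CSO Problem

An estimate of $V_l$ stays useful while the iterate travels a distance of order $r_l$. Each level therefore gets its own momentum parameter. Let $\bar l$ be the largest $l$ with $r_l\ge\varepsilon^{1/s}$, and set

$$\beta_l=\varepsilon/r_l,\qquad b_l=\big\lceil\beta_l\sigma_l^2(\bar l+1)^2/\varepsilon^2\big\rceil,\qquad T=2\lceil\varepsilon^{-2}\rceil .$$

> **Algorithm 2: Screened extrapolation with variance reduction**
>
> 1. Set $x^0=0$. For $l\le\bar l$, let $v_l^0$ be the average of $\lceil b_l/\beta_l\rceil$ independent copies of $Z_l(x^0)$.
> 2. For $t=0,\dots,T-1$:
>    - If $t\ge1$, run Algorithm 1 independently $b_l$ times at $(x^t,x^{t-1})$ for each $l\le\bar l$, and set
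>    $$v_l^t=(1-\beta_l)v_l^{t-1}+\operatorname{avg}\big[Z_l(x^t)-(1-\beta_l)Z_l(x^{t-1})\big].$$
>    - Put $v^t=\sum_lv_l^t$ and $x^{t+1}=x^t-(\varepsilon/L)\,v^t/\|v^t\|$, with $0/0=0$.
> 3. Output a uniformly random iterate among the $T/2$ with the smallest $\|v^t\|$.

**Assumption 4 (Initial gap).** $F(0)-\inf F\le L$.

**Theorem 1 (Upper bound).** Under Assumptions 1–4, Algorithm 2, run with a small constant multiple of $\varepsilon$, finds an $\varepsilon$-stationary point with complexity

$$\tilde O\big(\varepsilon^{-3-(3-2\alpha)_+/s}\big).$$

For comparison, we also solve the same problem without nesting.

**Theorem 2 (Exact inner expectations).** Suppose Assumptions 1–4 hold with $\alpha\ge1$, and a call returns $G_\xi(x)$ and $\nabla G_\xi(x)$. Then $\tilde O(\varepsilon^{-3})$ calls suffice.

Both theorems are proved in Appendix C.

## 4 A Matching Lower Bound for the CSO Problem

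**Theorem 3 (Lower bound).** Let $\alpha\in[0,2]$ and $s\ge1$, with $s\ge\alpha$ if $\alpha<3/2$. There are $L_0,c>0$, depending only on $\alpha$ and $s$, with the following property. Any randomized algorithm that finds an $\varepsilon$-stationary point on all instances satisfying Assumptions 1–4 with $p=1$ and $L=L_0$ has worst-case complexity at least

$$c\,\varepsilon^{-3}\Big(\varepsilon\sqrt{\log(1/\varepsilon)}\Big)^{-(3-2\alpha)_+/s}.$$

The hard instances have bounded inner noise and $d=O(\varepsilon^{-2}\log(1/\varepsilon))$. For $\alpha=1$, every outer function can be the hinge. For $\alpha=0$, every outer function can be either the step or the identity.

The main obstacle is that an algorithm may measure a context accurately once and then use it for many steps. The construction in Appendix D prevents this in three ways.

**A clock.** One coordinate of $x$ slides the population of conditional means across the singularity. Each time it advances by $h\approx\varepsilon^{1/s}$, a different group of contexts determines the fine-scale part of the gradient.

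**Keys in the density.** Each group carries a key of $O(\log(1/\varepsilon))$ bits, written as a small ripple in its density. Reading a key takes order $h^{2\alpha-2}\varepsilon^{-2}$ calls. After each sweep the ripples are replaced, while the population is away from the singularity.

**A chain.** A smooth term forces the algorithm to read order $1/(\varepsilon h)$ keys before it can reach any stationary point. The total cost is therefore of order $h^{2\alpha-3}\varepsilon^{-3}$.

## 5 Applications

For $p=1$, condition $(\mathrm D_\gamma)$ is the following: for every $x$, conditionally on $\nabla G_\xi(x)$, the law of $G_\xi(x)$ has a density on $[-2,2]$ with $C^\gamma$ norm at most $L$.

**Corollary 1.** Under Assumptions 1 and 4 the following hold, with $L$ a sufficiently large constant in the lower bounds.

1. **Hinge.** For $f(u)=u_+$ under $(\mathrm D_\gamma)$ with $\gamma\ge0$, the minimax complexity is $\tilde\Theta(\varepsilon^{-3-1/(1+\gamma)})$.
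2. **Loss probabilities.** Suppose some contexts use the step and satisfy $(\mathrm D_\gamma)$ with $\gamma\ge1$, while the others use the identity and so contribute a smooth term. The minimax complexity is $\tilde\Theta(\varepsilon^{-3-3/\gamma})$.
3. **Convex outer functions.** Let $f$ be any convex $L$-Lipschitz function on $\mathbb R^p$. Suppose each $G_\xi(x)$ has a density bounded by $L$, supported in some ball of radius $L$ if $p>1$. Then $\tilde O(\varepsilon^{-4})$ calls suffice, and this is optimal for $p=1$.
4. **Huber and smooth losses.** $\tilde O(\varepsilon^{-3})$ calls suffice for the Huber loss under a bounded density. They also suffice, with no density assumption, if the first three derivatives of $f_\xi$ are uniformly bounded.

Appendix E verifies the assumptions in each case.

## 6 Concluding Remarks

Regularity of the contexts can replace differentiability of the outer function, and Theorems 1 and 3 give the exact exponent. Singularities of order at least $3/2$ leave the exponent at $3$. Kinks and jumps raise it for every finite $s$.

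The logarithmic factors in the two bounds do not match. Our constants depend on the inner dimension $p$, and we do not charge for computations with the known function $f_\xi$. The lower bound counts evaluations, so it does not bound the number of distinct samples when re-evaluation is free.

## A Missing Details from Section 1

### A.1 Other Related Work

**CSO.** The lower bounds of Hu et al. [2020] concern an abstract oracle with prescribed bias. They do not constrain algorithms that build other estimators from the samples. Şen et al. [2026] study deeper nesting, and Smith and Ruszczyński [2026] learn a parametric model of the conditional expectation.

**Nested simulation.** Gordy and Juneja [2010] use a smooth density to expand and reduce the bias of a nested loss probability. Concentrating inner samples near the threshold was developed by Broadie et al. [2011]. Giles and Haji-Ali [2019] combined it with MLMC to estimate one probability at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Theirs is the closest predecessor of Algorithm 1, which adds general weights and the increment bound needed for variance reduction. Minimax adaptive estimation of a single nested expectation is studied in arXiv:2612.50848.

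**Bias correction and variance reduction.** High-order smoothing against a smooth density appears in Giles et al. [2015]. The operator $\mathcal D_r$ is a randomized antithetic estimator in the style of Blanchet and Glynn [2015]. Each level of Algorithm 2 uses the recursion of Cutkosky and Orabona [2019], with normalized steps as in Fang et al. [2018].

**Lower bounds.** Chains of hidden directions and the squashing of unbounded queries come from Carmon et al. [2020] and Arjevani et al. [2023]. Wang et al. [2022] bound the information in adaptive nested sampling by coupling two populations through a uniformly small displacement. We hide the keys in the same way.

## B Missing Details from Section 2

**Proof of Lemma 1.** The coefficients of $K$ sum to one, and $\sum_i(-1)^{i+1}\binom ni i^m=0$ for $1\le m<n$. So $K$ has integral one and its moments of orders $1,\dots,n-1$ vanish. In particular, $f\mapsto f^r$ preserves quadratic polynomials.

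Differentiating the kernel gives

$$\|\nabla^{m+1}f^r(u)\|\lesssim r^{-m-1}\sup_{B(u,r)}|f|.$$

For $q_{\xi,0}$, apply this after subtracting the constant $f_\xi(u)$. For $l\ge1$, subtract the polynomial that Assumption 2 provides on $B(c,5r_l)$. This leaves $q_{\xi,l}$ unchanged, and $B(u,2r_l)\subset B(c,5r_l)$, so (1) follows.

Finally, by Fubini's theorem and dominated convergence,

$$\sum_{l\le\bar l}V_l(x)=\nabla\,\mathbb Ef^{r_{\bar l}}_\xi(G_\xi(x))=\int\nabla F_{r_{\bar l}a}(x)K(a)\,da .$$

Expand in $a$ to order $\lceil s\rceil-1$. The nonconstant terms integrate to zero, and the remainder is $O(r_{\bar l}^{\,s})$. ∎

**Proof of Lemma 2.** Each $j$ costs $O(r^{-2})$ expected calls. The means telescope to $\mathbb E\psi(\bar g)$, where $\bar g$ is an average of $2^J\lceil r^{-2}\rceil$ samples. Since $\psi$ is $r^{-1}$-Lipschitz, the bias is $O(2^{-J/2})=O(\varepsilon^5)$.

For $j\ge1$ we have $\|X_j-X_j'\|_{L^2}\lesssim r2^{-j/2}$ at every point, so $\|\Delta_j\|_{L^2}\lesssim2^{-j/2}$. With $\bar X=(X_j+X_j')/2$,

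$$\nabla\Delta_j=\tfrac12[\nabla\psi(\bar X)-\nabla\psi(X_j)]\nabla X_j+\tfrac12[\nabla\psi(\bar X)-\nabla\psi(X_j')]\nabla X_j'.$$

Hence $\|\nabla\Delta_j\|\lesssim r^{-2}\|X_j-X_j'\|$. Integrating along the segment from $x'$ to $x$ gives

$$\|\Delta_j(x)-\Delta_j(x')\|_{L^2}\lesssim2^{-j/2}\|x-x'\|/r .$$

Both $L^2$ bounds are immediate for $j=0$. Now use $\|2^j\iota_j\|_{L^2}=2^{j/2}$, sum over $j$, and recall that $\nabla g_{\tilde\eta}$ is bounded and Lipschitz. ∎

**Proof of Proposition 1.** If $\|\hat g_j-G_\xi(x)\|\le r_j$, then $B_j\subset B(G_\xi(x),6r_j)$. So round $j$ is survived with probability at most $6Lr_j+\varepsilon^5\lesssim r_j$. The expected cost is therefore $\tilde O(\sum_{j\le l}r_j\cdot r_j^{-2})=\tilde O(1/r_l)$.

Whenever step 3 is reached, (1) gives $\|\nabla^m\psi\|\lesssim r_l^{\alpha-1-m}$ on all of $\mathbb R^p$. Apply Lemma 2 after rescaling $\psi$, and multiply by the survival probability $O(r_l)$. This gives both second-moment bounds.

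For the mean, imagine that $\hat g_0,\dots,\hat g_l$ are all generated in advance. They are all accurate except with probability $(l+1)\varepsilon^5$. When they are, $\|\hat g_j-\hat g_{j-1}\|\le3r_j$, so the balls are nested. By monotonicity of $w_\xi$, step 3 is then reached with conditional probability exactly $w_\xi(B_l)$.

In that case $G_\xi(x)$ and $G_\xi(x')$ also lie in $B(\hat g_l,2r_l)$, where the cutoff equals one. The conditional mean of $Z_l(y)$ is thus

$$\nabla G_\xi(y)^\top q_{\xi,l}(G_\xi(y))+O(r_l^{\alpha-1}\varepsilon^5).$$

This remains true if $w_\xi(B_l)=0$, by (1). On the exceptional event, both the conditional mean and its target are $O(r_l^{\alpha-1})$. The total bias is $O((l+1)r_l^{\alpha-1}\varepsilon^5)=O(\varepsilon^3)$.

The case $l=0$ follows directly from Lemmas 1 and 2. ∎

## C Stationary Point Convergence Proofs from Section 3

**Proof of Theorem 1.** Since $s\ge1$, every level has $r_l\ge\varepsilon$. So $\varepsilon\le\beta_l\le1$, and Proposition 1 applies to consecutive iterates.

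*Tracking error.* The error $e_l^t=v_l^t-V_l(x^t)$ satisfies

$$e_l^t=(1-\beta_l)e_l^{t-1}+\zeta_l^t+O(\varepsilon^3),$$

where $\zeta_l^t$ is a martingale difference with second moment at most $4\beta_l^2\sigma_l^2/b_l$. The initial variance is at most $\beta_l\sigma_l^2/b_l$. Unrolling the recursion gives

$$\|e_l^t\|_{L^2}\le\sqrt{5\beta_l\sigma_l^2/b_l}+O(\varepsilon^3/\beta_l)\lesssim\varepsilon/(\bar l+1).$$

By Lemma 1, $e_t:=\|v^t-\nabla F(x^t)\|$ then satisfies $\mathbb Ee_t^2\lesssim\varepsilon^2$.

*Descent.* Smoothness gives

$$F(x^{t+1})\le F(x^t)-\frac\varepsilon L(\|v^t\|-e_t)+\frac{\varepsilon^2}{2L}.$$

Summing over $t$ shows that $\operatorname{avg}_t\|v^t\|\le O(\varepsilon)+\operatorname{avg}_te_t$ on every run. Each of the $T/2$ retained iterates has $\|v^t\|\le2\operatorname{avg}_t\|v^t\|$. The average of $e_t^2$ over them is at most $2\operatorname{avg}_te_t^2$. Hence $\mathbb E\|\nabla F(\hat x)\|^2\lesssim\varepsilon^2$, and rescaling $\varepsilon$ removes the constant.

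*Cost.* In each step, level $l$ costs

$$b_l\cdot\tilde O(1/r_l)=\tilde O(r_l^{2\alpha-3}/\varepsilon+1/r_l).$$

Its initialization costs as much as $O(1/\varepsilon)$ steps. Multiply by $T$ and sum over the levels, using $r_l\ge\varepsilon^{1/s}\ge\varepsilon$. ∎

**Proof of Theorem 2.** Use $Z_l(x)=\nabla G_\xi(x)^\top q_{\xi,l}(G_\xi(x))$, which is unbiased and costs one call per point. By (1) with center $G_\xi(x)$, and since $w_\xi^2\le w_\xi$, it satisfies the moment bounds of Proposition 1. The preceding proof now gives cost $\tilde O(r_l^{2\alpha-2}/\varepsilon+1)=\tilde O(1/\varepsilon)$ per level and step. ∎

## D Lower Bound Proofs from Section 4

### D.1 The Chain

Let $M,k$ be positive integers and $0<h\le1/2$. The variables are a clock $t\in\mathbb R$, a reader $y\in\mathbb R^k$ and registers $z_1,\dots,z_M\in\mathbb R^k$. The construction depends on *keys* $u_j$ and *directions* $v_j$ in $\{\pm k^{-1/2}\}^k$, for $j\in[M]$.

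Fix the following smooth functions.

- $c$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$.
- $S$ is nondecreasing, equal to $0$ on $(-\infty,\frac14]$, with $S'\ge1$ on $[\frac12,\frac34]$.
- $\Psi$ is convex, with $\Psi(t)=t_+$ for $|t|\ge\frac1{16}$.
- $\beta$ takes values in $[0,1]$, equals $1$ on $[-\frac1{16},\frac1{16}]$ and vanishes outside $[-\frac14,\frac14]$.
- $\vartheta:\mathbb R^k\to[0,1]$ is a fixed function of the norm, equal to $1$ for norms at most $\frac14$ and $0$ for norms at least $\frac12$.
- $\operatorname{sat}$ is the identity on $[-\frac14,\frac14]$, with $|\operatorname{sat}|\le\frac12$, $0\le\operatorname{sat}'\le1$ and bounded second derivative.
- $D$ is the identity on $[-\frac3{16},\frac3{16}]$, vanishes outside $[-\frac7{16},\frac7{16}]$, and has $|D'|\le1$.

Let $\varpi$ be a symmetric probability measure on $[-\frac1{16},\frac1{16}]$, chosen in D.2, and put $Q=D*\varpi$. Then $Q$ is the identity on $[-\frac18,\frac18]$, vanishes outside $[-\frac12,\frac12]$, and has $|Q'|\le1$.

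For $\mathcal J\subset[M]$, define

$$H_{\mathcal J}(t,y)=8\sum_{j\in\mathcal J}\sum_{i=1}^ku_{j,i}\big[Q(t-j+Y_i)-Q(t-j-Y_i)\big],\qquad Y_i=\frac{\operatorname{sat}(hy_i/16)}h,$$

and write $H=H_{[M]}$. The translates $Q(\cdot-j)$ do not overlap. So $\sum_ju_{j,i}Q(\cdot-j)$ and each of its derivatives are $O(k^{-1/2})$, and its first derivative is at most $k^{-1/2}$ in absolute value. It follows that, for each fixed $m\ge0$,

$$\|\nabla_yH_{\mathcal J}\|\le1,\qquad|\partial_tH_{\mathcal J}|\lesssim\|y\|,\qquad|H_{\mathcal J}|+\|\nabla^2H_{\mathcal J}\|+\|\partial_t^m\nabla H_{\mathcal J}\|\lesssim\sqrt k. \tag{2}$$

Since $Q$ is the identity near zero, we also have, for $j\in[M]$,

$$\nabla_yH(t,y)=u_j\qquad\text{if }|t-j|\le\tfrac1{16}\text{ and }\|y\|\le1. \tag{3}$$

Let $n(z)=\sqrt{1+\|z\|^2}$ and $\rho(z)=z/n(z)=\nabla n(z)$. Put $m_j=\langle\rho(z_j),v_j\rangle$ and $c_j=c(m_j)$ for $j\in[M]$. Set $m_0=0$, $c_0=1$ and $c_{M+1}=0$. Define

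$$\begin{aligned}
\mathcal C&=-t+2\Psi(t-1)-2\sum_{j=1}^Mc_j\,[\Psi(t-j)-\Psi(t-j-1)],\\
\Gamma_j&=\nu\,\beta(t-j)\,\vartheta(2\rho(y)-u_j)\,\big[c_{j-1}(1+m_j)+c_j(1+m_{j-1})\big],\\
\Phi&=A\,\mathcal C+2n(y)-H+\sum_{j=1}^M\big[\mu\,n(z_j)-S(m_j)-\Gamma_j\big].
\end{aligned}$$

At most one $\Gamma_j$ is nonzero near any point. Choose an absolute constant $\nu\in(0,1]$ such that $\|\nabla_y\sum_j\Gamma_j\|\le1/10$, and put $\mu=\nu/100$. By (2), we can choose an absolute constant $A$ such that $|\partial_t(H+\sum_j\Gamma_j)|\le A-1$ whenever $\|y\|\le1$.

**Lemma 3 (Chain).** Both $\Phi$ and $\Phi+H_{\mathcal J}$ are at least $-O(M+\sqrt k)$ everywhere and are $O(M)$ at the origin. Their gradients have norm $O(\sqrt M+\sqrt k)$ and their Hessians have norm $O(\sqrt k)$. If $\|\nabla\Phi\|\le\mu/4$ at a point, then $m_M\ge3/4$ there.

*Proof.* The coefficient of each $c_j$ in $\mathcal C$ lies in $[-2,0]$, so $\mathcal C\ge-1-2M$. At most two of these coefficients have a nonzero $t$-derivative at any $t$. Apart from $H$, every block of the gradient is bounded, and the Hessian is a bounded block-diagonal matrix plus a bounded number of bounded blocks. Together with (2), this gives the size estimates.

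Now suppose $\|\nabla\Phi\|\le\mu/4$.

*Registers.* Treating $m_j$ as a separate argument, put $\omega_j=-\partial\Phi/\partial m_j$. Every term contributes a nonnegative amount to $\omega_j$. We claim that

$$\omega_j\ge\nu\quad\Longrightarrow\quad m_j>3/4. \tag{4}$$

Dropping the index, $\nabla_z\Phi=\mu\rho-\omega(v-m\rho)/n$. Taking inner products with $\rho$ and with $v$ gives

$$\mu(1-n^{-2})-\frac{\omega m}{n^3}\le\frac\mu4,\qquad\frac{\omega(1-m^2)}n\le\mu\Big(m+\frac14\Big).$$

The first inequality gives $n\le\max\{2,(2\omega/\mu)^{1/3}\}$. Since $\omega/\mu\ge100$, the second then gives $m\ge-\frac14$ and $1-m^2<0.1$. This proves (4).

Because $S'\ge1$ on $[\frac12,\frac34]$, no $m_j$ lies in that interval. Hence every $c_j$ is $0$ or $1$.

*Reader.* We have $\|2\rho(y)-\nabla_yH\|\le\frac1{10}+\frac\mu4<\frac18$. By (2), $\|\rho(y)\|\le\frac9{16}$, and so $\|y\|<1$.

*Clock.* The choice of $A$ now forces $|\partial_t\mathcal C|<1$. But $\partial_t\mathcal C=\pm1$ unless some $j\in[M+1]$ has $|t-j|<\frac1{16}$ and $c_{j-1}\ne c_j$. Take such a $j$ and suppose $j\le M$.

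By (3), $\|2\rho(y)-u_j\|<\frac18$, so the factors $\beta$ and $\vartheta$ in $\Gamma_j$ equal one. Let $j'\in\{j-1,j\}$ be the index with $c_{j'}=0$. Then $j'\ge1$, and $\Gamma_j$ contributes at least $\nu$ to $\omega_{j'}$. This contradicts (4). Therefore $j=M+1$, which gives $c_M=1$ and $m_M\ge3/4$. ∎

### D.2 Realizing the Chain as a CSO Instance

**Parameters.** Let $k=\lceil1200\log(1/\varepsilon)\rceil$ and $\varepsilon_1=8\varepsilon/\mu$. For a large constant $C_1$, set

$$h=\begin{cases}(C_1\varepsilon\sqrt k)^{1/s}&\text{if }\alpha<3/2,\\ 1/2&\text{if }\alpha\ge3/2,\end{cases}\qquad M=\Big\lceil\frac1{\varepsilon h}\Big\rceil,\qquad\kappa=32\,\varepsilon_1\sqrt k\,h^{-\alpha}.$$

Then $\varepsilon\sqrt k\lesssim h^s\le h$. We can make $\kappa$ smaller than any given constant. For $\alpha<3/2$ this uses $s\ge\alpha$ and the choice of $C_1$.

The decision variable is $x=h\cdot(t,y,z)$, and we write $\tau=ht$ for its first coordinate.

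**The outer function.** Let $f(u)=h^\alpha\phi(u/h)$, where the derivative of $\phi$ of order $o$ is $\varpi$. We use three cases.

- For the hinge: $\alpha=1$, $o=2$, and $\varpi$ is the point mass at zero.
- For the step: $\alpha=0$, $o=1$, and $\varpi$ is the point mass at zero.
- For general $\alpha$: $o=1$, $\varpi$ has a fixed smooth density, and $\phi$ is its distribution function.

Put $\delta=(-1)^oD^{(o)}$. Then $\int\delta=0$, and integration by parts gives

$$\int\phi(v-b)\,\delta(v)\,dv=Q(b). \tag{5}$$

**Writing the keys into densities.** Fix a smooth density $p_0$ supported in $[-2,2]$ and equal to $1/3$ on $[-1,1]$. For an integer $e$, let

$$\mathcal J_e=\{j\in[M]:|hj-24e|\le\tfrac12\},\qquad\mathcal J=\bigcup_e\mathcal J_e .$$

We call the indices in $\mathcal J$ *hard*. There are $\Omega(M)$ of them. For $j\in\mathcal J_e$, put $\theta_j=hj-24e$ and $I_j=[\theta_j-\frac h2,\theta_j+\frac h2)$. The bits of key $j$ are $b_{j,i}=\sqrt k\,u_{j,i}\in\{\pm1\}$.

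For $i\in[k]$ and $\sigma=\pm1$, let $T_{e,i,\sigma}$ be the increasing map that transports $p_0$ to the density

$$p_0(\theta)-\sigma\kappa\sum_{j\in\mathcal J_e}b_{j,i}\,\delta\Big(\frac{\theta-\theta_j}h\Big). \tag{6}$$

It maps each $I_j$ onto itself and is the identity elsewhere. Its derivative is $1+O(\kappa)$, so it moves points by at most $\lambda:=C_2\kappa h\le1/2$, for a constant $C_2$. On $I_j$ it depends on the keys only through $b_{j,i}$. We can therefore write

$$T_{e,i,\sigma}(U)-U=a^0_j(U,\sigma)+b_{j,i}\,a_j^1(U,\sigma)\qquad(U\in I_j), \tag{7}$$

where $a_j^0$ and $a^1_j$ do not depend on the keys and are bounded by $\lambda$.

**Noisy contexts.** Let $P$ be smooth and $24$-periodic, with $P(\tau)=\tau$ on $[-6,6]$. Let $W$ be a smooth function with values in $[0,1]$, equal to one on $[-5,5]$ and supported in $(-6,6)$.

With probability $1/2$ the context is $\xi=(i,\sigma,U)$, where $i$ and $\sigma$ are uniform, $U\sim p_0$, and the three are independent. Its outer function is $f$, and its conditional mean is

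$$G_\xi(x)=U+\sum_eW(\tau-24e)\big(T_{e,i,\sigma}(U)-U\big)-P(\tau)-\sigma hY_i .$$

The inner sample $\eta=(\eta_j)_{j\in\mathcal J}$ consists of independent signs with means $\lambda b_{j,i}$. We obtain $g_\eta$ from $G_\xi$ by replacing $b_{j,i}$ in (7) with $\eta_j/\lambda$.

This $g_\eta$ is unbiased and has bounded noise. Its first two derivatives in $x$ are bounded, because $hY_i$ is $\operatorname{sat}$ applied to one coordinate of $x/16$.

**Lemma 4 (Contribution of the noisy contexts).** Let $\mathcal B(x,a)=\frac12\mathbb Ef(U-P(\tau)-\sigma hY_i+a)$, which does not depend on the keys. For $|a|\le1$,

$$\tfrac12\,\mathbb E_{i,\sigma,U}f(G_\xi(x)+a)=\mathcal B(x,a)-\varepsilon_1h\,H_{\mathcal J}(t-a/h,\,y).$$

*Proof.* The terms of $H_{\mathcal J}(t-a/h,y)$ with $j\in\mathcal J_e$ vanish unless $|\tau-24e|<3$.

Suppose first that $|\tau-24e|\le5$ for some $e$. Then $G_\xi=T_{e,i,\sigma}(U)-(\tau-24e)-\sigma hY_i$. By (5), the $j$th ripple in (6) contributes

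$$-\sigma\kappa\,b_{j,i}\,h^{1+\alpha}\,Q(t-j-a/h+\sigma Y_i)$$

to $\mathbb E_Uf(G_\xi+a)$. Sum over $j$, average over $i$ and $\sigma$, and multiply by $\frac12$. The coefficient of $H_{\mathcal J}$ is then $-\kappa h^{1+\alpha}/(32\sqrt k)=-\varepsilon_1h$.

Next suppose $5<|\tau-24e|<6$. With or without the transport, $G_\xi+a$ has absolute value greater than one and a sign that does not depend on $U$. On that half-line $f$ is constant if $o=1$ and affine if $o=2$. In the second case $\int v\,\delta(v)\,dv=0$, so $\mathbb E[T_{e,i,\sigma}(U)-U]=0$. The transport therefore has no effect.

For all other $\tau$, every $W(\tau-24e)$ vanishes. ∎

**Noiseless contexts.** With the remaining probability $1/2$, the context is a single draw $U\sim p_0$. Its outer function is the identity, and

$$g=G=2\mathcal R(x)+U+C_3,\qquad \mathcal R(x)=\varepsilon_1h\,(\Phi+H_{\mathcal J})(x/h)-\mathcal B(x,0).$$

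By Lemma 3, $\mathcal R\ge-O(1)$. Choose the constant $C_3$ so that $G\ge1$ always. The identity can then be replaced by the hinge without changing any $F_a$ with $|a|\le1$.

Lemma 4 now gives

$$F_a(x)=\mathcal R(x)+\mathcal B(x,a)-\varepsilon_1hH_{\mathcal J}(t-a/h,y)+a/2+\text{const},$$

and in particular

$$F(x)=\varepsilon_1h\,\Phi(x/h)+\text{const}. \tag{8}$$

**Lemma 5 (Membership).** For every choice of keys and directions, the instance satisfies Assumptions 1–4 with a constant $L_0$ depending only on $\alpha$ and $s$.

*Proof.* The function $b\mapsto\mathbb Ef(U+b)$ has derivatives of every order that are bounded on compact sets, uniformly in $h$. So $\mathcal B$, its gradient and Hessian in $x$, and the $a$-derivatives of $\nabla_x\mathcal B$ are all bounded.

By Lemma 3, the rescaled chain has gradient $O(\sqrt{\varepsilon/h}+\varepsilon\sqrt k)$, Hessian $O(\varepsilon\sqrt k/h)$ and initial gap $O(\varepsilon h(M+\sqrt k))$. All three are $O(1)$. This proves Assumptions 1 and 4 and the smoothness of $F$.

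By (2), the $m$th $a$-derivative of $\varepsilon_1\nabla H_{\mathcal J}(t-a/h,y)$ is $O(\varepsilon\sqrt k\,h^{-m})$. Interpolating between consecutive orders bounds its $C^s$ norm by $O(\varepsilon\sqrt k\,h^{-s})=O(1)$. This proves Assumption 3.

For Assumption 2, note that $\partial G_\xi/\partial U\ge1/2$, so $G_\xi(x)$ has a bounded density. Use $w=0$ for the identity, and $w(B)=\mathbf 1\{0\in B\}$ for the hinge and the step. In the general case, for a ball of radius $r$, use

$$w(B)=\min\{1,r/h\}\cdot\mathbf 1\{B\cap[-h,h]\ne\emptyset\}.$$

This weight is monotone, and its expectation is $O(r)$. If $B$ misses $[-h,h]$, then $f$ is constant on $B$. Otherwise the approximation error is at most $h^\alpha\le r^\alpha$ for $r\ge h$, and is $O(h^{\alpha-3}r^3)=O(r^\alpha\cdot r/h)$ for $r<h$. ∎

### D.3 Proof of Theorem 3

Draw all keys and directions independently and uniformly. The law of the contexts, their outer functions and their weights do not depend on these draws.

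A call to a noisy context $(i,\sigma,U)$ involves at most one epoch $e$, and hence at most one sign $\eta_j$. The index $j$ is determined by $x$ and $U$. That sign has either been seen before or is a fresh sign with mean $\lambda b_{j,i}$. We may therefore give each bit its own stream of i.i.d. signs, with each call reading at most one new entry from one stream.

**Extra information.** Put $n_0=\lfloor1/(32\lambda^2)\rfloor$. We help the algorithm as follows.

- At the start, reveal all keys with $j\notin\mathcal J$, and the first $n_0$ entries of every stream.
- When the calls reach entry $n_0+1$ of a stream, reveal its bit.
- When at least $k/16$ bits of a key have been revealed, reveal the whole key and call it *open*.
- Let $j^*$ be the first hard index whose key is not open. Reveal $v_j$ for all $j<j^*$.

Opening a key takes at least $k(n_0+1)/16\ge k/(512\lambda^2)$ calls. So $j^*$ exists throughout any run with at most

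$$N_0:=\Big\lfloor\frac{|\mathcal J|\,k}{1024\,\lambda^2}\Big\rfloor\asymp\frac1{\varepsilon h}\cdot\frac{h^{2\alpha-2}}{\varepsilon^2}=\varepsilon^{-3}h^{2\alpha-3}$$

calls. Consider such a run, and treat its output as one more query point.

**An ideal run.** Call a query point *lucky* if $m_j>1/4$ for some $j\ge j^*$, or if $\|2\rho(y)-u_{j^*}\|\le1/2$.

The hard keys enter $\Phi+H_{\mathcal J}$ only through the terms $\Gamma_j$. At a point that is not lucky, $c_j$, $S(m_j)$ and $\Gamma_j$ vanish together with their gradients for all $j\ge j^*$. So $\mathcal R$ and $\nabla\mathcal R$ can be computed there from revealed information.

Define the *ideal run* by always answering noiseless calls with those terms deleted. It agrees with the real run up to the first lucky point.

In the ideal run, each decision to reveal something depends only on what has already been revealed and on the algorithm's own randomness. Conditionally on the history, the directions $v_j$ with $j\ge j^*$ are therefore still uniform. The unrevealed bits are independent, and each has the posterior given by its own first $n_0$ entries.

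**Lucky points are rare.** For a given query and $j\ge j^*$, Hoeffding's inequality bounds the conditional probability of $m_j>1/4$ by $e^{-k/32}$.

Let $\pi_{j,i}$ be the larger of the two posterior probabilities of $b_{j,i}$ given its first $n_0$ entries. These variables are independent. The Kullback–Leibler divergence between signs with means $\lambda$ and $-\lambda$ is at most $4\lambda^2$. By Pinsker's inequality,

$$\mathbb E\pi_{j,i}\le\tfrac12\big(1+\sqrt{2n_0\lambda^2}\big)\le\tfrac58 .$$

If $\|2\rho(y)-u_{j^*}\|\le1/2$, then $y$ has the sign of $u_{j^*}$ in at least $3k/4$ coordinates. At least $11k/16$ of these bits are unrevealed. The conditional probability of this event is at most $\Pi_{j^*}\le\sum_{j\in\mathcal J}\Pi_j$, where

$$\Pi_j=\mathbb P\Big(\sum_{i=1}^k\mathrm{Bernoulli}(\pi_{j,i})\ge\tfrac{11}{16}k\ \Big|\ \pi\Big)$$

and the Bernoulli variables are conditionally independent. Unconditionally they are independent with means at most $5/8$, so Hoeffding's inequality gives $\mathbb E\Pi_j\le e^{-k/128}$.

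A lucky point thus occurs with probability at most $2(N_0+1)Me^{-k/128}$. This is at most $1/4$, because $N_0\lesssim\varepsilon^{-6}$, $M\lesssim\varepsilon^{-2}$ and $e^{-k/128}\le\varepsilon^9$.

**Conclusion.** If no point is lucky, the output has $m_M\le1/4$. By Lemma 3 and (8), it then satisfies $\|\nabla F(\hat x)\|>\varepsilon_1\mu/4=2\varepsilon$.

Suppose an algorithm uses at most $N_0/4$ expected calls on every instance. By Markov's inequality it stops within $N_0$ calls with probability at least $3/4$. Applying the argument above to its truncation at $N_0$ calls shows that $\|\nabla F(\hat x)\|>2\varepsilon$ with probability at least $1/2$. Hence $\mathbb E\|\nabla F(\hat x)\|^2>\varepsilon^2$ for some fixed choice of keys and directions.

Substituting $h$ into $N_0$ gives the stated bound. The dimension is $1+k+Mk=O(\varepsilon^{-2}\log(1/\varepsilon))$. ∎

## E Missing Details from Section 5

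**Proof of Corollary 1.**

*Parts 1 and 2, upper bounds.* Assumption 2 holds with $w(B)=\mathbf 1\{0\in B\}$, taking $\alpha=1$ for the hinge and $\alpha=0$ for the step. Contexts that use the identity satisfy Assumptions 2 and 3 trivially.

Fix $x$ and put $\Lambda(b)=\mathbb E[f(G+b)\mid\nabla G]$ for $|b|<2$. For the hinge, $\Lambda'(b)=\mathbb P(G>-b\mid\nabla G)$. For the step, $\Lambda'(b)$ is the conditional density at $-b$. In both cases $\Lambda'$ has bounded $C^s$ norm, where $s=\alpha+\gamma\ge1$.

We have $G(x+v)=G(x)+\langle\nabla G(x),v\rangle+O(\|v\|^2)$. The remainder changes $F_a$ by $O(\|v\|^2)$, by Lipschitz continuity for the hinge and by the density bound for the step. So, uniformly in $x$ and $|a|\le1$, for small $v$,

$$F_a(x+v)=F_a(x)+\big\langle\mathbb E[\Lambda'(a)\nabla G],v\big\rangle+O(\|v\|^2).$$

This identifies $\nabla F_a$ and bounds its $C^s$ norm in $a$. A uniform two-sided quadratic remainder also implies that $\nabla F$ is Lipschitz. Assumption 3 follows, and Theorem 1 applies.

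*Parts 1 and 2, lower bounds.* We check $(\mathrm D_\gamma)$ for the instances of Appendix D with $s=\alpha+\gamma$. When $5<|\tau-24e|<6$ for some $e$, the noisy contexts put no mass on $[-2,2]$. Otherwise their gradient $\nabla G$ depends only on $(i,\sigma)$. For noiseless contexts it is deterministic.

The conditional density on $[-2,2]$ is therefore a mixture, with total weight at most one, of translates of $p_0$ and of (6). Its $C^\gamma$ norm is

$$O(1+\kappa h^{-\gamma})=O(1+\varepsilon\sqrt k\,h^{-s})=O(1).$$

*Part 3.* Take $w(B)=\operatorname{diam}\big(\bigcup_{u\in B}\partial f(u)\big)/(2L)$. The approximation condition in Assumption 2 holds with $\alpha=1$. For $p=1$, monotonicity of $f'$ gives $\int w(B(u,r))\,du\le2r$.

For $p>1$, let $\bar f_r(u)$ be the average of $f$ over $B(u,4r)$. Subtract from $f$ a supporting affine function at $u$. The result is convex and nonnegative, so its maximum on $B(u,2r)$ is at most $2^p$ times its average on $B(u,4r)$. Its subgradients on $B(u,r)$ have norm at most that maximum divided by $r$. Hence

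$$w(B(u,r))\lesssim\frac{\bar f_r(u)-f(u)}r .$$

Bound the density of $G_\xi(x)$ by a translate of a fixed smooth, compactly supported function. Integrate against this function and move the averaging onto it. This gives $\mathbb E(\bar f_r-f)(G_\xi(x))\lesssim r^2$, so $\mathbb E\,w(B(G_\xi(x),r))\lesssim r$.

For every $p$, the same estimate holds for $G_\xi(x)+a$. It shows that $\nabla F_a(x)=\mathbb E[\nabla G^\top\nabla f(G+a)]$ is Lipschitz in $(x,a)$. So Assumption 3 holds with $s=1$, and Theorem 1 gives $\tilde O(\varepsilon^{-4})$. The hinge instances of Theorem 3 have a bounded density on the whole line, which gives the lower bound.

*Part 4.* In both cases $\nabla f_\xi$ is bounded and Lipschitz, so Assumption 3 holds with $s=1$. Assumption 2 holds with $\alpha=2$. For the Huber loss, let $w(B)$ indicate that $B$ contains a breakpoint. With three bounded derivatives, let $w(B(u,r))=\min\{1,r\}$. Theorem 1 then gives $\tilde O(\varepsilon^{-3})$. ∎
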